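\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{Error Accumulation in Bayesian Filtering by Power Moments:\\ A Krein Criterion for First Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian filter of Wu and Lindquist replaces each prediction by a density surrogate, a prior divided by a polynomial, computed from $2n$ power moments. We ask whether a large $n$ makes the error small at all times simultaneously. We treat time-invariant first order systems with positive noise densities, light-tailed system noise and initial state, and regularly decaying observation noise. The prior has a fixed shape, and its tail is sufficiently heavy compared with the observation noise. The filter is proved to keep track of the state at every order, however unstable the system is. It converges in total variation, uniformly in time, if the system gain has modulus at most one or Krein's logarithmic integral of the observation noise diverges. This condition is also necessary when the system noise has a Gaussian component and the prior is not an entire function, e.g.\ a Student prior. If it fails, the filter converges at each fixed time, but its long-run error stays above a positive constant independent of $n$. For Gaussian mixture models the predicted state converges exponentially in $n$, uniformly in time. For power-law noise the threshold on the tail of the prior is sharp at $n=1$.
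\end{abstract}

\section{Introduction}

The Kalman filter \cite{Kalman} can run indefinitely on a mean and a variance, because in a linear Gaussian model these two moments determine the conditional density. For non-Gaussian noises the exact recursions grow with time, whether they are written with Gaussian sums \cite{SA} or with rational functions \cite{HO}. A filter with bounded memory therefore has to compress the density at each step.

Wu and Lindquist \cite{WL} compress it to $2n$ power moments. Adapting the Kullback--Leibler approximation of Georgiou and Lindquist \cite{GL}, they rebuild a density of the form $\theta/q$, where $\theta$ is a prior and $q$ is a positive polynomial. They argue that for a sub-Gaussian prior and a large $n$ the errors do not accumulate seriously \cite[Section 4.1]{WL}. That argument proceeds one time step at a time and provides no estimate uniform in time. Zhao and Sarmavuori \cite{ZS} rebuild a quadrature rule from the moments. They prove convergence in distribution at each fixed time, assuming that the true filtering distributions are determined by their moments.

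Uniform approximation in time is well studied for other filters. It was obtained for particle filters under mixing conditions by Del Moral and Guionnet \cite{DG}, and in time average for ergodic signals by van Handel \cite{vH}. Nonergodic signals with sufficiently accurate observations are treated in \cite{OR,HC}, truncation schemes in \cite{CLM}, and time-homogeneous particle models on noncompact spaces in the recent work \cite{DGJ}. A moment filter has a difficulty which is absent there. More moments help only insofar as moments determine the density, and the densities in question are produced by the filter itself over an unbounded horizon.

This difficulty turns out to be real. To see the reason heuristically, take a system with gain $|f|>1$ and Student observation noise. A deviation $z$ from the present state descends from deviations $z/f,z/f^2,\dots$ at earlier times, and each observation penalizes it by a power only. The product of the penalties is about $\exp(-c\log^2|z|)$. This is the tail of the lognormal law, the classical example of a law not determined by its moments. Thus determinacy can be lost in the steady state even if the exact filter is sub-Gaussian at every finite time. We prove a necessary and sufficient condition for this effect to spoil the filter, under assumptions (A1)--(A4) below. To our knowledge, neither the uniform convergence nor its failure has been established for a power moment filter.

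The problem and the main theorem are formulated in Section 2. Section 3 contains the properties of the density surrogate. In Section 4 we prove the central estimate, a Lyapunov inequality whose constants do not depend on $n$. Section 5 derives from it the uniform convergence, an exponential rate for Gaussian mixtures, and the error floor. Examples are given in Section 6, where we also show that a prior with too light a tail can lose the state.

\section{Problem formulation}

We consider the time-invariant case of the system in \cite{WL},
\begin{equation}\label{sys}
x_{t+1}=fx_t+\eta_t,\qquad y_t=x_t+\epsilon_t,\qquad t=0,1,2,\dots,
\end{equation}
with $f\neq0$. A nonzero observation gain can be removed by rescaling $y_t$. The variables $x_0,\eta_t,\epsilon_t$ are all independent, with densities $\rho_0,p,g$. Let $\rho_t$ be the density of $x_t$ given $y_0,\dots,y_{t-1}$, and $\mu_t$ its density given $y_0,\dots,y_t$.

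A \emph{prior} is a positive continuous density $\theta$ with $\int\theta(x)\log(1+|x|)dx<\infty$. We keep its shape fixed and shift it to the predicted mean, writing $\theta^m=\theta(\cdot-m)$.

\begin{definition}\label{defS}
Let $n\ge1$, and let $\nu$ be a density with mean $m$ and a finite moment of order $2n$. Its order-$2n$ surrogate is $S_n\nu=\theta^m/q$, where $q$ minimizes
\[
\mathbb J(q)=\int q\nu\,dx-\int\theta^m\log q\,dx
\]
over the nonzero nonnegative polynomials of degree at most $2n$.
\end{definition}

This is the dual problem of \cite{WL}, and it is well posed by Lemma \ref{lemS}. The filter starts from $\hat\rho_0=\nu_0=\rho_0$ and repeats two steps.

\medskip
\noindent\textbf{Measurement update}:
\[
\hat\mu_t(x)=\frac{g(y_t-x)\hat\rho_t(x)}{Z_t},\qquad Z_t=\int g(y_t-x)\hat\rho_t(x)dx .
\]
\noindent\textbf{Time update}:
\[
\nu_{t+1}(x)=\int p(x-fu)\hat\mu_t(u)du,\qquad \hat\rho_{t+1}=S_n\nu_{t+1}.
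\]
Only $2n$ moments of $\nu_{t+1}$ have to be computed. The predicted state is $\hat x_t=\int x\hat\rho_t\,dx$. The dependence on $n$ is suppressed. We write $\|\cdot\|$ for the $L^1$ norm and, as in \cite{WL}, $V$ for the supremum distance between distribution functions. Thus $V(\rho,\rho')\le\|\rho-\rho'\|$. Positive constants $C,c$ may change from line to line, but never depend on $n$ or $t$.

\begin{definition}
A \emph{tail gauge} is an even function $G:\R\to[0,\infty)$ with $G(0)=0$, such that $x\mapsto e^{G(x)}$ and $s\mapsto G(e^s)$ are convex and $G(2x)\le C(1+G(x))$.
\end{definition}

A tail gauge is nondecreasing on $[0,\infty)$, grows at most polynomially, and satisfies $G(x+v)\le C(1+G(x)+G(v))$. We use these facts freely. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $p$ is continuous, and both $p$ and $\rho_0$ lie between $C^{-1}e^{-Cx^2}$ and $Ce^{-|x|/C}$.
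\item[(A2)] $C^{-1}e^{-CG}\le g\le Ce^{-G}$ for a tail gauge $G$.
\item[(A3)] For some $\gamma\in(0,1)$, we have $\theta(fx+v)\ge C^{-1}e^{-\gamma G(x)-CG(v)}$ for all $x,v$.
\end{itemize}
Condition (A3) says that the prior has a heavier tail than $f\epsilon_t$. For the error floor we also assume
\begin{itemize}
\item[(A4)] $p$ is the convolution of a Gaussian density $\phi$ with a probability measure, and $\theta$ is not the restriction of an entire function.
\end{itemize}
Section 6 verifies these conditions for the usual noise models. Krein's integral of $g$ is
\[
\mathcal K(g)=\int_\R\frac{-\log g(x)}{1+x^2}\,dx .
\]
By (A2), it is finite exactly when $\int G(x)(1+x^2)^{-1}dx$ is. For a density with all moments finite, finiteness of this integral is Krein's sufficient condition for indeterminacy \cite{Sch}.

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] We have $\sup_{n,t}\E\,G(\hat x_t-x_t)<\infty$, and $\lim_{n\to\infty}\E\|\hat\rho_t-\rho_t\|=0$ for each fixed $t$.
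\item[(b)] If $|f|\le1$ or $\mathcal K(g)=\infty$, then
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_{t\ge0}\ \E\big(\|\hat\rho_t-\rho_t\|+\|\hat\mu_t-\mu_t\|\big)=0 .
\end{equation}
\item[(c)] If $|f|>1$, $\mathcal K(g)<\infty$ and (A4) holds, then
\[
\inf_{n\ge1}\ \liminf_{t\to\infty}\ \E\,V(\hat\rho_t,\rho_t)>0 .
\]
\end{itemize}
In particular, under (A1)--(A4), \eqref{unif} holds if and only if $|f|\le1$ or $\mathcal K(g)=\infty$.
\end{theorem}

The proof occupies the next three sections.

\section{Properties of the density surrogate}

\begin{lemma}\label{lemS}
The minimizer $q$ in Definition \ref{defS} exists, is unique and has no real zero. The function $S_n\nu$ is a probability density with the same moments as $\nu$ up to order $2n-1$. Its moment of order $2n$ is at most that of $\nu$, with equality if $\deg q=2n$. Moreover,
\begin{equation}\label{one}
\int\frac{\theta^m\nu}{S_n\nu}\,dx=\int q\nu\,dx=1 .
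\end{equation}
\end{lemma}

\begin{proof}
Put $a=\int q\nu$. Equivalence of norms on polynomials gives $q\le C'a(1+x^2)^n$, with $C'$ depending on $n$ and $\nu$. Hence $\mathbb J(q)\ge a-\log a-C''$, and $\mathbb J$ is lower semicontinuous by Fatou's lemma. The minimum is therefore attained, and it is unique by strict convexity. Varying the scale of $q$ gives \eqref{one}.

Let $P\ge0$ be a polynomial of degree at most $2n$. As $s\downarrow0$, $s^{-1}\log(1+sP/q)$ increases to $P/q$. So $\mathbb J(q+sP)\ge\mathbb J(q)$ implies
\[
\Lambda(P):=\int P\,(\nu-\theta^m/q)\,dx\ge0 .
\]
Taking $P=1$ shows that $\theta^m/q$ is integrable, whence $\min q>0$. Since $\Lambda(q)=0$ and $\Lambda(q-\min q)\ge0$, we get $\Lambda(1)=0$. The Hankel matrix $[\Lambda(x^{i+j})]_{i,j=0}^n$ is positive semidefinite, so a zero diagonal entry forces a zero row. For $i\le n-2$, row $i$ contains the next diagonal entry $\Lambda(x^{2i+2})$. Thus rows $0,\dots,n-1$ vanish, i.e., $\Lambda(x^k)=0$ for $k<2n$. Finally $\Lambda(x^{2n})\ge0$, and $\Lambda(q)=0$ gives equality when $\deg q=2n$.
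\end{proof}

\begin{remark}
If some $\theta^m/q$ with $q>0$ and $\deg q\le2n$ matches all $2n$ moments, then this $q$ minimizes $\mathbb J$ by convexity. So $S_n\nu$ is the surrogate of \cite{WL} whenever the latter exists. The existence statement \cite[Theorem 3.2]{WL} does need the above qualification on the last moment. For $n=1$, $\theta=\mathcal N(0,1)$ and $\nu=\mathcal N(0,2)$, we have $\mathbb J(q)-\mathbb J(1)\ge\int q(\nu-\theta)\ge0$, so the minimizer is $q=1$. The same loss is known for maximum entropy densities \cite{Junk}. Identity \eqref{one} is an instance of the optimality condition for reverse information projections \cite{LRR}.
\end{remark}

For a density $\nu$, write $[\nu]_k=(\int x^{2k}\nu\,dx)^{1/2k}$. Carleman's theorem states that $\nu$ is determined by its moments if $\sum_k1/[\nu]_k=\infty$ \cite{Sch}. The next lemma upgrades the resulting weak convergence to total variation. The device is modelled on the theory of Bernstein--Szeg\H{o} approximation on the circle \cite{Rak,MNT}.

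\begin{lemma}\label{lemTV}
Assume (A1), and let $r_k>0$ satisfy $\sum_k1/r_k=\infty$. Then $\|S_n\nu-\nu\|\to0$ as $n\to\infty$, uniformly over all $\nu=p*\kappa$ such that $\kappa$ is a probability measure and $[\nu]_k\le r_k$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Take $n_j\to\infty$ and admissible $\nu_j=p*\kappa_j$, and put $\hat\nu_j=S_{n_j}\nu_j$. It suffices to prove $\|\hat\nu_j-\nu_j\|\to0$ along a subsequence. The $\kappa_j$ have bounded second moments, so we may assume $\kappa_j\to\kappa$ weakly. Since $p$ is uniformly continuous and positive, $\nu_j\to\nu=p*\kappa>0$ locally uniformly. Every moment converges by uniform integrability, and $[\nu]_k\le r_k$ for all $k$. By Lemma \ref{lemS}, Carleman's theorem and the method of moments, $\hat\nu_j\to\nu$ weakly. The shifted priors $\theta_j$ converge locally uniformly to a shift $\theta_\infty$ of $\theta$.

Let $0\le\chi\le1$ be continuous with compact support. By \eqref{one},
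\[
\int\chi\theta_j\frac{(\hat\nu_j-\nu_j)^2}{\hat\nu_j\nu_j}
\le1+\int\frac{\chi\theta_j}{\nu_j}\,\hat\nu_j-2\int\chi\theta_j
\longrightarrow1-\int\chi\theta_\infty .
\]
The limit can be made arbitrarily small with $\chi=1$ on a given interval $[-R,R]$. Hence, by the Cauchy--Schwarz inequality,
\[
\Big(\int_{-R}^R|\hat\nu_j-\nu_j|\Big)^2\le\max_{[-R,R]}\frac{\nu_j}{\theta_j}\cdot\int_{-R}^R\theta_j\frac{(\hat\nu_j-\nu_j)^2}{\hat\nu_j\nu_j}\longrightarrow0 .
\]
Both densities have mass at most $r_1^2/R^2$ outside $[-R,R]$, which completes the proof.
\end{proof}

\section{A tracking estimate independent of the order}

From now on, every density at time $t$ is written in the coordinate $z=x-x_t$. This changes no distance, and $S_n$ commutes with translations. The recursion becomes
\[
\hat\mu_t(u)=\frac{g(\epsilon_t-u)\hat\rho_t(u)}{Z_t},\qquad
\nu_{t+1}=\frac{\mathcal T_t\hat\rho_t}{Z_t},\qquad
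\mathcal T_t\rho(z)=\int p(\eta_t+z-fu)g(\epsilon_t-u)\rho(u)du .
\]
The mean of $\nu_t$ is now $m_t=\hat x_t-x_t$. If $\bar u_t$ is the mean of $\hat\mu_t$, then
\begin{equation}\label{mean}
m_0=\E x_0-x_0,\qquad m_{t+1}=f\bar u_t+\E\eta_0-\eta_t .
\end{equation}
Put $\theta_t=\theta^{m_t}$. In this section we use the surrogate only through the fact that
\begin{equation}\label{psi}
\psi_t=\theta_t\nu_t/\hat\rho_t\quad\text{is a probability density,}
\end{equation}
which is \eqref{one}. It also holds when $\hat\rho_t=\nu_t$. \emph{All results of this section therefore apply to the exact filter as well.}

Fix $c_0\ge1$ with $p,\rho_0\le c_0$ and $g\le c_0e^{-G}$. Let $I=[-\frac12,\frac12]$, and define the nonnegative quantities
\[
A_t=\log\frac{c_0}{Z_t},\qquad \ell_t(z)=\log\frac{c_0}{\nu_t(z)},\qquad L_t(z)=\int_{z+I}\ell_t(u)du .
\]
Thus $A_t$ measures how surprising $y_t$ is to the filter, and $L_t(0)$ how little weight the filter gives to the true state. The size of the noise is measured by
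\[
W_t=1+\eta_t^2+G(\eta_t)+G(\epsilon_t).
\]
We also set $W_{-1}=1+x_0^2+G(x_0)$ and $A_{-1}=0$. By (A3) with $v=0$, $e^{-\gamma G}$ is integrable. Hence $G(x)\to\infty$ and $\E e^{(1-\gamma)G(\epsilon_t)}<\infty$, so that $W_t$ has finite moments of all orders. From $g\le c_0e^{-G}$ we also have
\begin{equation}\label{post}
\int e^{G(u-\epsilon_t)}\hat\mu_t(u)du\le e^{A_t}.
\end{equation}

\begin{lemma}\label{lemkey}
Assume (A1)--(A3). There is $C_1\ge1$ such that, for all $n$, $t\ge0$ and $z,z'\in\R$,
\begin{equation}\label{key}
\ell_{t+1}(z')\le L_t(z)-A_t+\gamma A_{t-1}+C_1\big(W_{t-1}+W_t+G(z)+(z'-fz)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $e^G$ is convex, \eqref{post} gives $G(\epsilon_t-\bar u_t)\le A_t$. By \eqref{mean},
\[
u-m_{t+1}=f(\epsilon_t-\bar u_t)+(u-f\epsilon_t+\eta_t-\E\eta_0).
\]
Applying (A3), and treating $m_0$ directly, we obtain for all $t\ge0$
\begin{equation}\label{thetalow}
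G(m_t)\le C(A_{t-1}+W_{t-1}),\qquad-\log\theta_t(u)\le\gamma A_{t-1}+C\big(W_{t-1}+G(u)\big).
\end{equation}
Now restrict the integral defining $\nu_{t+1}(z')$ to $z+I$ and insert $\hat\rho_t=\theta_t\nu_t/\psi_t$. Jensen's inequality gives
\[
\log\nu_{t+1}(z')\ge-\log Z_t+\int_{z+I}\log\frac{p(\eta_t+z'-fu)\,g(\epsilon_t-u)\,\theta_t(u)\,\nu_t(u)}{\psi_t(u)}\,du .
\]
By \eqref{psi} and Jensen's inequality again, $\int_{z+I}\log\psi_t\le0$. For $u\in z+I$, (A1) and (A2) give
\[
-\log p(\eta_t+z'-fu)\le C\big(W_t+(z'-fz)^2\big),\qquad-\log g(\epsilon_t-u)\le C\big(W_t+G(z)\big).
\]
Together with \eqref{thetalow}, these bounds prove \eqref{key}.
\end{proof}

In \eqref{key}, a surprise $A_t$ is gained in full at time $t$, and the prior takes back only the fraction $\gamma$ one step later. This suggests the Lyapunov function
\[
U_t=L_t(0)+\gamma A_{t-1}+C_1W_{t-1}\ge1 .
\]
Indeed, taking $z=0$ in \eqref{key} and integrating over $z'\in I$ gives
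\begin{equation}\label{drift}
U_{t+1}\le U_t-(1-\gamma)A_t+3C_1W_t .
\end{equation}

We shall use a theorem of Kiefer and Wolfowitz \cite{KW}. If $\xi_i$ are i.i.d.\ with negative mean and finite moments of all orders, then the supremum of their partial sums has finite moments of all orders. Reversing time, each moment of $\max_{0\le j\le t}\sum_{i=j}^{t-1}\xi_i$ is then bounded in $t$.

\begin{lemma}\label{lemU}
Assume (A1)--(A3). Then $\sup_{n,t}\E U_t^k<\infty$ for every $k$. If $W_{-1}$ and $W_0$ have an exponential moment, then $\sup_{n,t}\E e^{cU_t}<\infty$ for some $c>0$.
\end{lemma}

\begin{proof}
Choose $w$ with $\Prob(W_0\le w)\ge\frac12$, and then $B$ so large that the i.i.d.\ variables
\[
\xi_t=3C_1W_t-(1-\gamma)B\,\mathbf 1\{W_t\le w\}
\]
have negative mean. By \eqref{drift}, $U_{t+1}\le U_t+\xi_t$ unless both $W_t\le w$ and $A_t\le B$. In that remaining case $\eta_t$ and $\epsilon_t$ are bounded, and by \eqref{post} and Markov's inequality $\hat\mu_t$ has half of its mass in a fixed bounded interval. Then (A1) bounds $\nu_{t+1}$ from below on $I$, so $U_{t+1}\le C$. Thus $U_{t+1}\le\max(C,U_t+\xi_t)$ always, and by induction
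\[
U_t\le\max(C,U_0)+\max_{0\le j\le t}\sum_{i=j}^{t-1}\xi_i .
\]
Since $U_0\le CW_{-1}$, the first claim follows. For the second, take $c$ small enough that $\E e^{cU_0}<\infty$ and $\E e^{c\xi_0}<1$. Bounding the exponential of the maximum by the sum of the exponentials gives a convergent geometric series.
\end{proof}

By \eqref{thetalow}, $G(m_t)\le CU_t$. This proves the first assertion of Theorem \ref{main}(a). It also shows that $m_t$ and $A_t$ are tight, uniformly in $n$ and $t$.

\section{Tails and long-run error analyses}

Throughout this section (A1)--(A3) are in force.

\subsection{Convergence uniformly in time}

We first bound the error made in a single step.

\begin{lemma}\label{lemloc}
As $n\to\infty$, $\E\|\hat\rho_t-\nu_t\|\to0$ for each $t$. The convergence is uniform in $t$ if $|f|\le1$ or $\mathcal K(g)=\infty$.
\end{lemma}

\begin{proof}
The error vanishes at $t=0$. By Lemma \ref{lemTV}, it suffices to find numbers $r_k$ with $\sum1/r_k=\infty$ such that the random variables $\max_{k\le n}[\nu_t]_k/r_k$ are tight. By (A1) and Minkowski's inequality,
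\begin{equation}\label{mink}
[\nu_0]_k\le|x_0|+Ck,\qquad[\nu_{t+1}]_k\le|f|\,[\hat\mu_t]_k+|\eta_t|+Ck .
\end{equation}

\emph{Fixed $t$.} Since $\hat\mu_t\le e^{A_t}\hat\rho_t$, Lemma \ref{lemS} gives $[\hat\mu_t]_k\le e^{A_t}[\nu_t]_k$ for $k\le n$. By induction on $t$, we may take $r_k=k$.

\emph{The case $\mathcal K(g)=\infty$.} Let $h(x)=xG'(x)$, with the right derivative. It is nondecreasing, and by Fubini's theorem
\[
\int_1^\infty h(x)x^{-2}dx=\int_1^\infty(G(x)-G(1))x^{-2}dx=\infty.
\]
So $s_k=\inf\{x\ge1:h(x)\ge2k\}$ is finite and nondecreasing in $k$, and
\[
\sum_k\frac1{s_k}=\int_1^\infty\frac{\#\{k:s_k\le x\}}{x^2}dx\ge\int_1^\infty\frac{h(x)/2-1}{x^2}dx=\infty .
\]
The function $x^{2k}e^{-G(x)}$ is nonincreasing beyond $s_k$, so $x^{2k}\le s_k^{2k}e^{G(x)}$ on $\R$. Then \eqref{post} yields $[\hat\mu_t]_k\le|\epsilon_t|+e^{A_t}s_k$, and \eqref{mink} gives tightness with $r_k=s_k+k$. It remains to check $\sum1/r_k=\infty$. This is clear if $s_k\ge k$ for all large $k$. Otherwise $s_k<k$ infinitely often, and for each such $k$ the indices in $(k/2,k]$ contribute at least $1/4$.

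\emph{The case $|f|\le1$.} Fix $\tau>0$ such that $e^{2\tau|x|}$ is integrable against $p$ and $\rho_0$. Put
\[
H(z)=\sum_{k=0}^n\frac{(\tau z)^{2k}}{(2k)!},\qquad M_t=\int H\nu_t\,dz\ge1 .
\]
Then $[\nu_t]_k\le2kM_t/\tau$ for $k\le n$, so it suffices to show that $M_t$ is tight. The numbers $a_j=|\tau z|^j/j!$ satisfy $a_{2k-1}\le a_{2k-2}+a_{2k}$. Hence $|H'|\le2\tau H$ and $H(z+v)\le e^{2\tau|v|}H(z)$. Also $H(fu)\le H(u)\le e^{\tau|u|}$, and $\int H\hat\rho_t\le M_t$ by Lemma \ref{lemS}.

Let $R>0$ and $\Gamma_t=G((R-|\epsilon_t|)^+)$. For $|u|>R$ we have $\hat\mu_t(u)\le e^{A_t-\Gamma_t}\hat\rho_t(u)$. Therefore
\[
M_{t+1}\le Ce^{2\tau|\eta_t|}\int H\hat\mu_t\le Ce^{2\tau|\eta_t|}\big(e^{\tau R}+e^{A_t-\Gamma_t}M_t\big).
\]
Take logarithms and use \eqref{drift} to cancel $A_t$. For $N_t=\log M_t+U_t/(1-\gamma)$, this gives $N_0\le CU_0$ and
\[
N_{t+1}\le\max\big(\tau R+CU_{t+1},\ N_t+CW_t-\Gamma_t\big),
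\]
with $C$ independent of $R$. Choose $R$ so large that $CW_t-\Gamma_t+1$ has negative mean. Iterating,
\[
N_t\le\tau R+\max_{0\le j\le t}\big(CU_j-(t-j)\big)+\max_{0\le j\le t}\sum_{i=j}^{t-1}(CW_i-\Gamma_i+1).
\]
By Lemma \ref{lemU}, the first maximum exceeds $x>0$ with probability at most $C\sum_{i\ge0}(x+i)^{-2}$. The second is tight by the Kiefer--Wolfowitz theorem. So $M_t$ is tight, uniformly in $n$ and $t$.
\end{proof}

Next we need the exact filter to forget its initial condition. Let $\Phi_t\rho=\mathcal T_t\rho/\|\mathcal T_t\rho\|$ and $D=2\E W_0$. The following lemma is a version of the local Doeblin argument of Kleptsyna and Veretennikov \cite{KV} and Douc, Gassiat, Landelle and Moulines \cite{DGLM}. We include the proof to display the uniformity.

\begin{lemma}\label{lemforget}
Let $T\ge1$ and $\sum_{k=s}^{s+T-1}W_k\le DT$. If the densities $\kappa,\kappa'$ both give mass at least $e^{-T}$ to $I$, then
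\[
\|\Phi_{s+T-1}\cdots\Phi_s\kappa-\Phi_{s+T-1}\cdots\Phi_s\kappa'\|\le Ce^{-cT},
\]
with deterministic constants independent of $s,T,\kappa,\kappa'$.
\end{lemma}

\begin{proof}
Let $s=0$. The first density is the law of $u_T$ when the path $(u_0,\dots,u_T)$ has the unnormalized weight
\[
\kappa(u_0)\prod_{k<T}g(\epsilon_k-u_k)\,p(\eta_k+u_{k+1}-fu_k).
\]
The paths staying in $I$ have total weight at least $e^{-CT}$. Call $k<T$ \emph{quiet} if $W_k\le10D$. At most $T/10$ indices are not quiet, and at quiet ones $|\eta_k|,|\epsilon_k|\le R_0$ for a constant $R_0$. Say that a path \emph{strays} if $|u_k|>R$ at $T/20$ or more quiet indices. For $R>R_0$, such paths have total weight at most $c_0^Te^{-G(R-R_0)T/20}$. Fix $R$ so that their probability is at most $e^{-T}$.

Take an independent path $(u'_k)$ built from $\kappa'$. Let $\chi_k$ be the indicator that $k$ is quiet and $u_k,u'_k,u_{k+1},u'_{k+1}\in[-R,R]$, and put
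\[
P_k=p(\eta_k+u_{k+1}-fu_k)\,p(\eta_k+u'_{k+1}-fu'_k).
\]
By (A1), there is $\varepsilon\in(0,1)$ with $0\le P_k-\varepsilon c_0^2\chi_k\le(1-\varepsilon)^{\chi_k}P_k$. Write each $P_k$ as $\varepsilon c_0^2\chi_k$ plus this remainder, and expand the joint weight. A term containing a factor $\varepsilon c_0^2\chi_k$ is invariant under exchanging $u_j$ and $u_j'$ for all $j>k$. It therefore contributes equally to the laws of $u_T$ and $u'_T$. The distance between these laws is thus at most twice the mean of $(1-\varepsilon)^{\sum\chi_k}$ over the two paths. If neither path strays, all but $T/5$ indices are quiet with $|u_k|,|u'_k|\le R$, and so $\sum\chi_k\ge3T/5-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
Fix $T\ge1$ and let $s=(t-T)^+$. Let $\Omega$ be the event that $\sum_{k=s}^{s+T-1}W_k\le DT$ and that $U_s\le T$ for both the approximate and the exact filter. By Lemma \ref{lemU} and Chebyshev's inequality, $\Prob(\Omega^c)\le C/T$. On $\Omega$, summing \eqref{drift} gives
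\begin{equation}\label{window}
\max_{s\le k\le t}U_k+\sum_{k=s}^{t-1}A_k\le CT .
\end{equation}
Define $\tilde\nu_s=\nu_s$, $\tilde\nu_{k+1}=\Phi_k\tilde\nu_k$ and $\delta_k=\|\mathcal T_k(\hat\rho_k-\nu_k)\|$. The operator $\mathcal T_k$ has norm at most $c_0$ on $L^1$. From $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ we get
\[
\|\nu_{k+1}-\tilde\nu_{k+1}\|\le2e^{A_k}\big(\delta_k+\|\nu_k-\tilde\nu_k\|\big).
\]
If $s=0$, then $\tilde\nu_t=\rho_t$. Otherwise Lemma \ref{lemforget} applies on $\Omega$ to $\nu_s$ and $\rho_s$, because $\int_I\nu_s\ge e^{-L_s(0)}\ge e^{-T}$ by Jensen's inequality, and likewise for $\rho_s$. In both cases,
\begin{equation}\label{master}
\|\nu_t-\rho_t\|\le Ce^{-cT}+e^{CT}\sum_{k=s}^{t-1}\delta_k\qquad\text{on }\Omega .
\end{equation}
Here $\delta_k\le c_0\|\hat\rho_k-\nu_k\|$. Take expectations, let $n\to\infty$ using Lemma \ref{lemloc}, and then let $T\to\infty$. It follows that $\E\|\nu_t-\rho_t\|\to0$, and hence $\E\|\hat\rho_t-\rho_t\|\to0$. This holds for each $t$, and uniformly in $t$ under the hypothesis of (b). Finally $\|\hat\mu_t-\mu_t\|\le\min(2,\,2e^{A_t}\|\hat\rho_t-\rho_t\|)$, and $A_t$ is tight.
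\end{proof}

\subsection{An exponential rate for Gaussian mixtures}

For Gaussian mixture noises, the number of components of the exact Gaussian sum filter in general grows exponentially with time. The next theorem shows that $O(\log(1/\varepsilon))$ moments reproduce its predicted state to accuracy $\varepsilon$ at all times.

\begin{theorem}\label{rate}
Let $p,g,\rho_0$ be finite mixtures of Gaussian densities, and let (A2) and (A3) hold with $G(x)=x^2/(2r)$. Then, whether or not the system is stable,
\[
\sup_{t\ge0}\ \E\Big(\|\nu_t-\rho_t\|+\big|\hat x_t-\E(x_t\mid y_0,\dots,y_{t-1})\big|^2\Big)\le Ce^{-cn}.
\]
\end{theorem}

\begin{proof}
By \eqref{post} and the Gaussian tails of $p$ and $\rho_0$, there is $\beta>0$ such that
\begin{equation}\label{subg}
\int e^{\beta z^2}\nu_t\,dz\le e^{CU_t},\qquad\text{hence}\quad\int z^{2n}\nu_t\,dz\le n!\,\beta^{-n}e^{CU_t}.
\end{equation}
Let $F$ be the Fourier transform of $\hat\rho_t-\nu_t$. Lemma \ref{lemS}, Taylor's formula and $n!/(2n)!\le n^{-n}$ give
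\[
|F(\omega)|\le2\min\big\{1,\ e^{CU_t}(\omega^2/\beta n)^n\big\}.
\]
Completing squares, we write the kernel of $\mathcal T_t$ as a finite sum $\sum_ia_i(z)\phi_i(u-b_i(z))$. Here $a_i\ge0$, $\sum_i\int a_i=1$, and the $\phi_i$ are centered Gaussian densities depending only on $f,p,g$. Consequently
\[
\delta_t\le\max_i\sup_{\R}|\phi_i*(\hat\rho_t-\nu_t)|\le\int e^{-c\omega^2}|F(\omega)|d\omega\le Ce^{CU_t-cn},
\]
where the integral is split at $\omega^2=\beta n/e$.

The $W_t$ now have exponential moments, so Lemma \ref{lemU} and Chernoff's bound give $\Prob(\Omega^c)\le Ce^{-cT}$. By \eqref{window} and \eqref{master}, $\E\|\nu_t-\rho_t\|\le Ce^{-cT}+Ce^{CT-cn}$. Taking $T=\lceil c'n\rceil$ with $c'$ small bounds the first term in the theorem. The squared difference of the means is at most $\|\nu_t-\rho_t\|\int z^2(\nu_t+\rho_t)$. By \eqref{subg}, which also holds for the exact filter, Jensen's inequality and Lemma \ref{lemU}, the last factor has a bounded second moment. The Cauchy--Schwarz inequality completes the proof.
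\end{proof}

\subsection{The error floor for heavy-tailed observation noise}

We now use \eqref{key} far from the true state. It shows that an unstable system contracts the Krein integral
\[
K_t=\int_\R\frac{\ell_t(z)}{1+z^2}\,dz
\]
of the prediction, down to a level which does not depend on $n$.

\begin{lemma}\label{lemK}
If $|f|>1$ and $\mathcal K(g)<\infty$, then $\limsup_{t\to\infty}\Prob(K_t>M)\le C/M$ for all $n\ge1$ and $M>0$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(1/|f|,1)$, and then $R$ such that
\[
\frac{|f|}{1+f^2z^2}\le\frac{\lambda}{1+(z+v)^2}\qquad\text{for }|z|>R,\ v\in I .
\]
For $|z'|\le|f|R$, \eqref{key} with $z=0$ gives $\ell_{t+1}(z')\le U_t+CW_t$. For $z'=fz$ with $|z|>R$, it gives $\ell_{t+1}(fz)\le L_t(z)+U_t+C_1(W_t+G(z))$. Integrate against $dz'/(1+z'^2)$. The term $L_t$ contributes at most $\lambda K_t$, and the term $G$ contributes a constant because $\mathcal K(g)<\infty$. Thus
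\begin{equation}\label{contr}
K_{t+1}\le\lambda K_t+C(U_t+W_t).
\end{equation}

To start this recursion we need $K_2<\infty$. Write $\hat\rho_t=\theta_t/q_t$ for $t\ge1$. Then
\[
\nu_2(fz)\ge Z_1^{-1}\inf_{u\in z+I}\frac{p(\eta_1+f(z-u))\,g(\epsilon_1-u)\,\theta_1(u)}{q_1(u)} .
\]
Since $q_1$ is a polynomial, (A1), (A2) and \eqref{thetalow} give $\ell_2(fz)\le C'(1+G(z)+\log(1+z^2))$, with a finite random $C'$ depending on $n$. So $K_2<\infty$ almost surely. By \eqref{contr} and Lemma \ref{lemU}, $K_t\le\lambda^{t-2}K_2+Y_t$ with $Y_t\ge0$ and $\E Y_t\le C$. The first term tends to zero, and Markov's inequality applies to the second.
\end{proof}

A bound on $K_t$ confines the denominators $q_t$ to a normal family, whatever their degree. This is the classical mechanism behind Krein's theorem; see \cite{Koo}.

\begin{lemma}\label{lemsep}
Assume (A4). For each $M$ there is $d_M>0$ with the following property. Suppose that $q$ is a positive polynomial of any degree, $\theta^m/q$ is a probability density, and
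\[
|m|\le M,\qquad\int_\R\frac{\log^+q(x)}{1+x^2}dx\le M .
\]
Then $V(\theta^m/q,\ \phi*\kappa)\ge d_M$ for every probability measure $\kappa$.
\end{lemma}

\begin{proof}
We first show that these polynomials are locally uniformly bounded in $\mathbb C$. Let $v=\log^+|q|$, a subharmonic function. For nonreal $\zeta$ with $|\zeta|\le R$, the Poisson inequality gives
\[
v(\zeta)\le\frac1\pi\int_\R\frac{|\operatorname{Im}\zeta|\,v(x)}{|x-\zeta|^2}dx\le\frac{C_RM}{|\operatorname{Im}\zeta|}.
\]
So the area integral of $\sqrt v$ over $|\zeta|\le R$ is at most a constant $B=B(R,M)$. Let $\zeta_0$ maximize $(R-|\zeta|)^4v(\zeta)$ on this disc. If the maximum is positive, put $d=R-|\zeta_0|$. Then $v\le16v(\zeta_0)$ on $|\zeta-\zeta_0|\le d/2$, and the sub-mean value inequality gives $v(\zeta_0)\le16B\sqrt{v(\zeta_0)}/(\pi d^2)$. Hence the maximum is at most $(16B/\pi)^2$, as required.

Suppose now that $V(\theta^{m_j}/q_j,\phi*\kappa_j)\to0$. Passing to a subsequence, $m_j\to m$, $\kappa_j\to\kappa$ vaguely, and by Montel's theorem $q_j$ converges locally uniformly to an entire function $Q$. For smooth $\chi$ with compact support, integration by parts gives
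\[
\Big|\int\chi\theta^{m_j}-\int\chi q_j\,(\phi*\kappa_j)\Big|\le\|(\chi q_j)'\|\;V(\theta^{m_j}/q_j,\phi*\kappa_j)\longrightarrow0 .
\]
Since $\phi*\kappa_j\to\phi*\kappa$ pointwise and boundedly, $\theta^m=Q\cdot(\phi*\kappa)$ on $\R$. The right side is entire, which contradicts (A4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
We have $\log^+q_t\le q_t\nu_t+\ell_t$, so by \eqref{one}
\[
\int_\R\frac{\log^+q_t(z)}{1+z^2}dz\le1+K_t .
\]
By Lemma \ref{lemK} and the tightness of $m_t$, there is $M$, independent of $n$, such that $\Prob(|m_t|\le M,\ 1+K_t\le M)\ge\frac12$ for all $t$ beyond some $t_n\ge1$. By (A4), $\rho_t$ has the form $\phi*\kappa$. Lemma \ref{lemsep} now yields
\begin{equation}\label{floor}
\Prob\big(V(\hat\rho_t,\rho_t)\ge d_M\big)\ge\tfrac12\qquad\text{for all }n\text{ and }t\ge t_n .
\end{equation}
This completes the proof of Theorem \ref{main}.
\end{proof}

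One might hope that the floor affects only the shape of the density, while its low moments remain correct. For Cauchy noise the first two moments are already affected.

\begin{corollary}\label{cauchy}
Under the hypotheses of Theorem \ref{main}(c), let $g(x)=1/(\pi(1+x^2))$. Then, in the original coordinates,
\[
\inf_{n\ge1}\ \liminf_{t\to\infty}\ \E\min\Big\{1,\ \Big|\int(x-y_t)^2(\hat\mu_t-\mu_t)dx\Big|\Big\}>0 .
\]
\end{corollary}

\begin{proof}
In the centered coordinates, $\int(1+(u-\epsilon_t)^2)\hat\mu_t\,du=1/(\pi Z_t)$ with $Z_t=(g*\hat\rho_t)(\epsilon_t)\le1/\pi$, and likewise for the exact filter. Since $\epsilon_t$ is independent of $(\hat\rho_t,\rho_t)$, the expectation is at least $\pi\E\Delta(\hat\rho_t,\rho_t)$, where $\Delta(\hat\rho,\rho)=\int g\,|g*(\hat\rho-\rho)|$.

By \eqref{post} and Lemma \ref{lemU} for the exact filter, $\E\int G\rho_t\le C$. Together with \eqref{floor}, this gives a constant $M'$ such that, for $t\ge t_n$ and with probability at least $\frac14$, the pair $(\hat\rho_t,\rho_t)$ satisfies
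\[
V(\hat\rho,\rho)\ge d_M,\qquad\rho\le c_0,\qquad\int G\rho\le M'.
\]
It suffices to show that $\Delta$ is bounded away from zero on such pairs. Otherwise, along a sequence of them, $\rho_j$ converges weakly to a density $\rho$, $\hat\rho_j$ converges vaguely to a measure $\kappa$, and $g*\kappa=g*\rho$. The Fourier transform of $g$ has no zeros, so $\kappa=\rho$. Both sequences then converge weakly to the same continuous distribution, and $V(\hat\rho_j,\rho_j)\to0$, a contradiction.
\end{proof}

\section{Examples and the choice of the prior}

In the examples, $p$ and $\rho_0$ are finite Gaussian mixtures, so (A1) holds. The Student prior $\theta(x)\propto(1+x^2)^{-b/2}$, $b>1$, is not entire, so with it (A4) holds too. Since $\log(1+|fx+v|)\le\log^+|x|+\log^+|v|+C$, this prior satisfies (A3) for every $f$ as soon as $b<\lim_{x\to\infty}G(x)/\log x$.

\medskip
\noindent\textbf{Example 1.} Let $g(x)\propto e^{-|x|^\alpha}$ with $\alpha>0$, and take the Cauchy prior and $G(x)=(|x|^\alpha-1/\alpha)^+$. For $|f|\le1$ the filter converges uniformly in time for every $\alpha$. For $|f|>1$ it does so if and only if $\alpha\ge1$. Laplace noise is thus the boundary case, and it lies on the convergent side.

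\medskip
\noindent\textbf{Example 2.} Let $g$ be a finite Gaussian mixture with largest component variance $r_0$. Then (A2) holds with $G=x^2/(2r)$ for any $r>r_0$. Theorems \ref{main}(b) and \ref{rate} apply to every Student prior. Taking $r$ close to $r_0$, they also apply to the Gaussian prior $\mathcal N(0,s)$ whenever $s>f^2r_0$.

\medskip
\noindent\textbf{Example 3.} Let $g(x)\propto(1+x^2)^{-a/2}$ with $a>1$, and take $G=a\log^+|x|$ and a Student prior with $1<b<a$. The filter keeps track of the state for every $f$ and $n$. It converges uniformly in time if and only if $|f|\le1$. In particular, a random walk is filtered consistently, but a system with any gain larger than one has an error floor.

\medskip
The threshold $b=a$ in Example 3 cannot be raised if tracking is to hold at all orders. The following result includes Gaussian priors.

\begin{theorem}\label{lost}
Assume (A1), $|f|>1$ and $g(x)\propto(1+x^2)^{-a/2}$ with $a>1$. Let $\theta$ be an even prior with $\theta(x)\le C(1+|x|)^{-b}$, $b>a$, and let $n=1$. Then, with positive probability, $|\hat x_t-x_t|$ tends to infinity at least exponentially fast.
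\end{theorem}

\begin{proof}
Write $\langle x\rangle=1+|x|$. For $t\ge1$, symmetry and uniqueness give $q_t(m_t+x)=\alpha_0+\alpha_2x^2$ with $\alpha_0>0$ and $\alpha_2\ge0$. The variance of $\nu_t$ is at least $v_0=\operatorname{Var}\eta_0$, so \eqref{one} gives $\alpha_2\le1/v_0$. Then $1\ge\int\theta(x)/(\alpha_0+x^2/v_0)\,dx$, which forces $\alpha_0\ge c$. Hence $\hat\rho_t(m_t+x)\le C\langle x\rangle^{-b}$, and by (A1) this also holds at $t=0$.

Put $d=\epsilon_t-m_t$ and $\varepsilon=\min(b-a,\frac12)$. Half of the mass of $\hat\rho_t$ lies within a fixed distance of $m_t$, so $Z_t\ge c\langle d\rangle^{-a}$. Splitting the integral at $|x|=|d|/2$,
\[
Z_t|\bar u_t-m_t|\le C\int|x|\,g(d-x)\langle x\rangle^{-b}dx
\le C\langle d\rangle^{1-\varepsilon-a}\int\langle x\rangle^{\varepsilon-b}dx+C\langle d\rangle^{1-b}.
\]
Thus $|\bar u_t-m_t|\le C\langle d\rangle^{1-\varepsilon}$. For a fixed $\lambda\in(1,|f|)$, \eqref{mean} now gives $|m_{t+1}|\ge\lambda|m_t|-C(1+|\epsilon_t|+|\eta_t|)$. Therefore
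\[
|m_t|\ge\lambda^t(|m_0|-Y),\qquad Y=C\sum_{k\ge0}\lambda^{-k-1}(1+|\epsilon_k|+|\eta_k|).
\]
The noises have finite logarithmic moments, so $Y<\infty$ almost surely. Since $m_0=\E x_0-x_0$ is unbounded and independent of $Y$, we have $\Prob(|m_0|>Y)>0$.
\end{proof}

\section{Conclusion}

We have determined, for first order systems under (A1)--(A4), when more power moments remove the long-run error of the filter. A sufficiently heavy prior keeps the filter near the state at every order. Its accuracy is then decided by the system gain and the observation noise: the filter converges uniformly in time unless $|f|>1$ and $\mathcal K(g)<\infty$, and in that case the error has a floor independent of the order. Both conclusions come from inequality \eqref{key}, used near the true state for the first and in the tails for the second.

Some questions are left open. The floor is obtained by compactness, so we have no numerical value for it, and we do not know whether (A4) can be dropped. The sharpness of (A3) has been shown only for power-law noise and $n=1$, apart from the case $b=a$. Priors whose scale adapts to the data, and multidimensional systems, are not covered by our proofs.

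\end{document}
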